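# One spindly layer lets gradient flow learn sparse nonparametric targets from O(log d) hard labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a fully connected network is rotation invariant, so it pays for every irrelevant feature. The spindly reparameterization $w_j=u_jv_j$ removes this cost for linear targets. We show that it can also be removed for nonparametric targets. We place one spindly layer, with one trainable gate per feature, in front of a wide fully connected network of any depth. All parameters follow one run of gradient flow on the logistic loss, with early stopping and no penalty. The label may depend on $s$ of the $d$ features through an arbitrary measurable link, and these features may be continuous and correlated. If they can be discovered one at a time, then $O(\log d)$ hard labels suffice to approach the Bayes risk. For independent features this condition is also necessary. On Gaussian inputs, every rotation-invariant algorithm needs $\Omega(d)$ labels. When the logit has mixed smoothness $\beta>1$, the excess risk of the flow is

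$$O\Big(\frac{\log d}{n}+\Big(\frac{\log^{s-1}n}{n}\Big)^{\frac{2\beta}{2\beta+1}}\Big).$$

The second term is minimax optimal even when the relevant features are known.

## 1 Introduction

In many learning problems the label depends on a few of many recorded features. One would like the other features to cost only a factor $\log d$ in sample size. Rotation-invariant algorithms cannot achieve this (Ng, 2004; Warmuth et al., 2021). They include gradient descent on networks with a fully connected, Gaussian-initialized input layer.

Ghosh et al. (2026) study this gap when hard labels are sampled from $\sigma(\mathbf x^\top\mathbf w^\star)$ with $\mathbf w^\star$ sparse. They contrast the rate $d/n$ of rotation-invariant algorithms with the rate $s\log d/n$ of an early-stopped spindly network. Their negative result is aimed at neural networks, but their remedy is a linear model. Can the same remedy repair the networks themselves, on the nonlinear targets for which networks are used?

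We show that it can, with one layer that works at every depth and for every smooth nonlinear activation.

- **Consistency from $O(\log d)$ labels.** We assume no smoothness and no density. The relevant features need only form a *staircase*: while some information about the label is missing, a single further feature supplies part of it (Theorem 5.1). For independent features we identify exactly what the network learns (Corollary 5.2).
- **The optimal nonparametric rate.** For smooth targets the network attains the minimax rate of the $s$-dimensional problem, plus $\log d/n$ (Theorem 5.3).
- **An exponential separation.** On Gaussian inputs, rotation-invariant algorithms gain nothing over a constant predictor from $o(d)$ labels (Theorem 3.1).

We know of no earlier guarantee of this kind for a gradient-trained network. Logarithmic sample sizes in nonparametric problems have been obtained for global minimizers of penalized objectives and for dedicated selection procedures (Section 6).

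The main difficulty is that a rough target is never fitted exactly, so the weights keep growing while other features are still undiscovered. Our layer keeps the norm of its output constant. This yields a conservation law that holds open the gate of every feature in use, however large the other weights become.

**Notation:** $\sigma$ is the sigmoid and $H$ is entropy in nats. We write $\mathbf v^{\mathbf k}=\prod_jv_j^{k_j}$. The vector $\mathbf 1_A$ is the indicator of $A$, and $\mathbf v_A$ is $\mathbf v$ with the entries outside $A$ set to zero. For $l\in\mathbb Z^S$, put $\langle l\rangle=\prod_j\max(1,|l_j|)$. Constants $c,C>0$ may change between lines and never depend on $n$, $d$ or $\delta$.

## 2 Preliminaries

*Data model:* We observe $n$ independent copies of $(\mathbf x,y)\in[0,1)^d\times\{\pm1\}$, and view $[0,1)$ as a circle. Fix $S\subseteq[d]$ with $|S|=s$, and put $p(\mathbf x_S)=\mathbb P(y=1\mid\mathbf x_S)$.

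In the main case, each $x_j$ with $j\notin S$ is uniform and independent of $(\mathbf x_S,y)$. These features may depend arbitrarily on one another. Features with known continuous marginals, such as Gaussians, are made uniform by their distribution functions.

We also allow departures from this case. Fix $\beta>1$ and define the embedding

$$e(x)=c_\beta\big(l^{-\beta/2}\cos2\pi lx,\ l^{-\beta/2}\sin2\pi lx\big)_{l\ge1},$$

where $c_\beta$ makes it a unit vector. For a confidence level $\delta\in(0,1)$, let

$$\nu=\max_{j\notin S}\mathbb E\big\|\mathbb E[e(x_j)\mid\mathbf x_S,y]\big\|,\qquad \zeta=\nu+\sqrt{\frac{\log(3d/\delta)}n}.$$

In the main case $\nu=0$, and the condition $\zeta\le c$ reads $n\ge C\log(3d/\delta)$.

*Population and empirical risk:* Let $\mathcal L(f)=\mathbb E\log(1+e^{-yf})$, and let $\widehat{\mathcal L}$ be its empirical version. The benchmark is $\mathcal L^\star=H(y\mid\mathbf x_S)$. This is the Bayes risk when $y$ depends on $\mathbf x$ only through $\mathbf x_S$. The residual of a score $f$ is $r_f=\frac{1+y}2-\sigma(f)$.

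**Definition 2.1.** A set $A\subseteq S$ is *sufficient* if $y\perp\mathbf x_S\mid\mathbf x_A$. The law of $(\mathbf x_S,y)$ is a *staircase* if every insufficient $A$ admits a $j\in S\setminus A$ with $y\not\perp x_j\mid\mathbf x_A$.

For independent features, this holds whenever each relevant feature is marginally dependent with the label. It also covers features that matter only through interactions with features found earlier. It fails for pure parities. The *margin* of a staircase is

$$\mu=\min_{A\text{ insufficient}}\ \inf_{0\le q\le1}\ \max_{B\subseteq S,\ |B\setminus A|\le1}\Big\|\mathbb E\Big[\big(p-q(\mathbf x_A)\big)\bigotimes_{j\in B}e(x_j)\Big]\Big\|,$$

where $q$ ranges over measurable functions. Put $\mu=1$ if every set is sufficient.

**Proposition 2.2.** *Every staircase has $\mu>0$.*

The proof is in Appendix A.

*The spindly layer:* Fix $R$ with $R^2\ge s+2$, and set

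$$\alpha=(nd)^{-2},\qquad\Lambda=\log(1/\alpha),\qquad Q=\big\lceil\alpha^{-3/\min(1,\beta-1)}\big\rceil .$$

Let $e_Q$ be the first $Q$ frequencies of $e$, rescaled to unit norm. Feature $j$ has one parameter $u_j$ and the gate $v_j=\sin(\Lambda u_j)$. The layer outputs

$$\mathbf z=\Big(v_1e_Q(x_1),\ \dots,\ v_de_Q(x_d),\ \sqrt{R^2-\|\mathbf v\|^2}\;\mathbf 1_{\{\iota\}}\Big).$$

The last block lies in $\mathbb R^Q$. It puts the unused norm on a uniformly random padding coordinate $\iota\in[Q]$, so that $\|\mathbf z\|=R$. Both risks, and the empirical mean $\widehat{\mathbb E}$, include the average over $\iota$.

*Gradient flow on the full network:* The rest is an ordinary network of depth $D\ge1$ and width $m\ge Q^8$:

$$\mathbf h^0=\mathbf z,\qquad \mathbf h^i=m^{-1/2}\phi(\mathbf W^i\mathbf h^{i-1}+\mathbf b^i),\qquad f=\langle\mathbf a,\mathbf h^D\rangle .$$

The activation $\phi$ is $C^2$ and not affine, with $\phi'$ and $\phi''$ bounded. Examples are tanh, softplus and GELU.

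Initially the entries of $\mathbf W^i$ and $\mathbf b^i$ are independent $\mathcal N(0,1)$, $\mathbf a=\mathbf 0$, and $v_j=\alpha$. All of $(\mathbf u,\mathbf W,\mathbf b,\mathbf a)$ follow gradient flow on $\widehat{\mathcal L}$. We write $f_t$ for the network at time $t$ and $r_t$ for its residual. All constants may depend on $s,R,\beta,\phi,D$.

## 3 Lower Bound for Rotation-Invariant Algorithms

An algorithm is rotation invariant if the law of its prediction is unchanged when one orthogonal map is applied to the training inputs and the test input.

**Theorem 3.1.** *Let $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_d)$, and let $y$ depend on $\mathbf x$ only through $s$ coordinates. For $n\le d-s-2$, every rotation-invariant algorithm satisfies*

$$\mathbb E\,\mathcal L(\hat f)\ \ge\ H(y)-\frac{s(n+2)}{2(d-n-s-1)} .$$

Here $H(y)$ is the risk of the best constant predictor. Such an algorithm sees a test point only through its norm and its inner products with the training inputs. Appendix A bounds the information that these carry about the label.

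## 4 Spindly Dynamics in a Deep Network

On the sphere $\|\mathbf z\|=R$, the last hidden layer has a limiting kernel $\kappa(\langle\mathbf z,\mathbf z'\rangle)$. The series $\kappa(t)=\sum_k\kappa_kt^k$ converges on $[-R^2,R^2]$, and every $\kappa_k$ is positive (Appendix B). Put $\gamma(x-x')=\langle e(x),e(x')\rangle$. For $\mathbf k\in\mathbb N^d$, define

$$E_{\mathbf k}(\mathbf x)=\sqrt{\kappa_{|\mathbf k|}\tbinom{|\mathbf k|}{\mathbf k}}\ \bigotimes_je(x_j)^{\otimes k_j},\qquad\Phi_{\mathbf v}(\mathbf x)=\big(\mathbf v^{\mathbf k}E_{\mathbf k}(\mathbf x)\big)_{\mathbf k}.$$

By the multinomial theorem,

$$\langle\Phi_{\mathbf v}(\mathbf x),\Phi_{\mathbf v'}(\mathbf x')\rangle=\kappa\Big(\sum_jv_jv_j'\,\gamma(x_j-x_j')\Big).\tag{1}$$

For $\|\mathbf v\|^2\le s+1$, both $\Phi_{\mathbf v}$ and $\partial_{v_j}\Phi_{\mathbf v}$ have norm at most $C$.

For $A\subseteq S$, write $\Phi_A=\Phi_{\mathbf 1_A}$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K(\mathbf x,\mathbf x')=\langle\Phi_S(\mathbf x),\Phi_S(\mathbf x')\rangle$. Its members are functions of $\mathbf x_S$, and $\|g\|_\infty\le C\|g\|_{\mathcal H}$. The map $\theta\mapsto\langle\theta,\Phi_S\rangle$ is a contraction onto $\mathcal H$.

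We follow the finite network through three quantities:

$$\theta_t=\int_0^t\widehat{\mathbb E}\big[r_{t'}\Phi_{\mathbf v(t')}\big]\,dt',\qquad\bar f_t=\langle\theta_t,\Phi_{\mathbf v_S(t)}\rangle,\qquad N_j=\sum_{\mathbf k}k_j\|\theta_{\mathbf k}\|^2 .$$

Thus $\|\bar f_t\|_{\mathcal H}\le\|\theta_t\|$, and $N_j$ is the weight on terms that involve feature $j$. Let $\tau_0$ be the first time at which $|v_j|=\alpha^{3/4}$ for some $j\notin S$, or $\sqrt n$ if that is earlier.

**Theorem 4.1.** *Let $n\ge C$. With probability at least $1-e^{-n}$ over the initialization, the following hold for every dataset, every $t\le\tau_0$ and every $j$.*

*(i) Reduction: $f_t$ is uniformly within $\alpha$ of both $\langle\theta_t,\Phi_{\mathbf v(t)}\rangle$ and $\bar f_t$.*

*(ii) Energy: $\int_0^t\|\dot\theta\|^2\le1$, and hence $\|\theta_t\|\le\sqrt t$.*

*(iii) Gate equation:*
$$\dot v_j=\Lambda^2(1-v_j^2)\Big(\widehat{\mathbb E}\big[r_t\langle\theta_t,\partial_{v_j}\Phi_{\mathbf v}\rangle\big]+O(t\alpha^3)\Big).$$

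*(iv) Conservation law: $1-v_j^2\le\exp(-\Lambda^2N_j-\alpha^2/2)$. In particular,*
$$v_j\ge\tfrac12\min\Big\{1,\sqrt{\alpha^2+\Lambda^2N_j}\Big\}.$$

The proof is in Appendix B. Part (iv) replaces the balancedness $u_j^2=v_j^2$ of the linear spindly network. A gate never closes completely, and it is almost fully open once $N_j$ is of constant size. This is the purpose of the padding. Without it the kernel would also depend on $\|\mathbf v\|$, and the weights on one feature would push on the gates of all the others.

## 5 Upper Bound on the Excess Risk

**Theorem 5.1.** *Let the law of $(\mathbf x_S,y)$ be any staircase, and let $\epsilon>0$. There are $c,T_0>0$, depending on this law and on $\epsilon$, such that if $\zeta\le c$, then with probability at least $1-\delta$,*

$$|\mathcal L(f_t)-\mathcal L^\star|\le\epsilon\qquad\text{for all }t\in[T_0,\ \zeta^{-1/2}].$$

When $\nu=0$, the stopping time $(n/\log(3d/\delta))^{1/4}$ is therefore consistent whenever $n/\log d\to\infty$. It needs no knowledge of the target beyond an upper bound on $s$.

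**Corollary 5.2.** *Let the features be independent and uniform, and let $y$ depend on them through a fixed function of $s$ coordinates. Starting from $A=\emptyset$, add a coordinate $j$ whenever $y\not\perp x_j\mid\mathbf x_A$, and let $S$ be the final set. If $n/\log d\to\infty$, the risk at time $(n/\log(3d))^{1/5}$ converges in probability to $H(y\mid\mathbf x_S)$. This is the Bayes risk if and only if the target is a staircase.*

With Theorem 3.1, this separates $O(\log d)$ from $\Omega(d)$ labels for every nonconstant staircase target on Gaussian inputs.

**Theorem 5.3.** *Let $(\mathbf x_S,y)$ be a staircase with margin at least $\mu$, in which no proper subset of $S$ is sufficient. Suppose that $\mathbf x_S$ has a density between $1/M$ and $M$, and that $p=\sigma(f^\star)$ with*

$$\sum_{l\in\mathbb Z^S}\langle l\rangle^{2\beta}\,|\widehat{f^\star}(l)|^2\le M .$$

*There are $c,C$, depending on the distribution only through $\mu$ and $M$, such that for each $T\in[C,\ c/\zeta]$, with probability at least $1-\delta$,*

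$$\mathcal L(f_T)-\mathcal L^\star\le C\Big(\frac1{T^2}+\frac{T^{1/\beta}\log^{s-1}T}n\Big).$$

*In particular, for small enough $\zeta$, the choice $T=\min\{c/\zeta,\ (n/\log^{s-1}n)^{\beta/(2\beta+1)}\}$ gives*

$$\mathcal L(f_T)-\mathcal L^\star\le C\Big(\nu^2+\frac{\log(3d/\delta)}n+\Big(\frac{\log^{s-1}n}n\Big)^{\frac{2\beta}{2\beta+1}}\Big).$$

The last term cannot be improved even if $S$ is known (Appendix A). The smoothness class contains a periodic isotropic Sobolev ball of order $b=s\beta$. For such targets we obtain the classical rate $n^{-2b/(2b+s)}$, up to logarithms.

The proofs are in Appendices C and D. They have four steps.

1) *Irrelevant gates stay closed.* They grow no faster than $\alpha\cosh(2\Lambda\omega t)$, where $\omega$ measures the sampling noise.

2) *Relevant gates open.* If the features in use are insufficient, some weight moves steadily in one direction. The conservation law opens its gate within constant time. Each such episode uses a fixed amount of energy.

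3) *The risk approaches $\mathcal L^\star$.* Outside a set of times of bounded length, a sufficient set of gates is open. A convexity inequality then applies even though the kernel moves.

4) *Hard labels track soft labels.* For smooth targets the gates then freeze. The flow stays near a soft-label population flow, whose squared error decays at rate $1/t^2$.

## 6 Related works

*Rotation invariance and spindly networks:* Lower bounds for rotation-invariant learners appear in Ng (2004), Warmuth et al. (2021) and Ghosh et al. (2026). Vaškevičius et al. (2019) and Zhao et al. (2022) analyze early-stopped Hadamard parameterizations of linear models. Step 1 follows their idea of separating signal from noise by growth rates.

*Staircases:* Definition 2.1 extends the merged-staircase property of Abbe et al. (2022), who show that layerwise-trained two-layer networks learn generic Boolean staircases from $O(d)$ samples. It is also a form of the composition property used in Markov boundary discovery (Peña et al., 2007). Tan et al. (2024) show that CART learns generic Boolean staircases from $O(\log d)$ samples, and contrast this with neural networks.

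*Nonparametric variable selection:* The closest work is Ruan et al. (2021). They recover main effects and hierarchical interactions from $n\sim\log d$ samples. Their method runs projected gradient descent on the feature weights of a penalized kernel ridge objective, in several rounds for interactions. Bach (2009) uses a convex hierarchical penalty. Zhu et al. (2025) retrain reweighted kernel machines on fresh data, and learn staircase polynomials from $d^{\epsilon}$ samples. For neural networks, Dinh and Ho (2020) and Fan and Gu (2024) analyze global minimizers of penalized risks. Our results concern one unpenalized gradient trajectory. Minimax rates for related classes are due to Lin (2000) and Yang and Tokdar (2015).

*Borrowed components:* Trainable input scalings go back at least to Grandvalet and Canu (2002). Periodic embeddings and scaling layers are used in tabular networks (Gorishniy et al., 2022; Holzmüller et al., 2024). The kernel description of wide layers follows Daniely et al. (2016) and Jacot et al. (2018). Step 4 builds on the study of early stopping with a fixed kernel (Yao et al., 2007; Wei et al., 2017).

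## 7 Conclusion

One layer with $d$ parameters reduces the price of irrelevant features from $d$ to $\log d$, without restricting the form of the link or losing the optimal nonparametric rate.

The result has limits. The width is a large polynomial in $nd$, although its exponent does not depend on $s$. At this width the hidden weights barely move, so the gates do the feature learning. The constants can grow rapidly with $s$. Features strongly dependent on the relevant ones must be counted in $S$, and the rate theorem excludes redundant ones. We do not know whether the padding can be dropped, or whether unboundedly many strongly dependent features can be handled.

## A Proofs of Proposition 2.2 and the Lower Bounds

**Proof of Proposition 2.2.** Suppose the infimum is zero for an insufficient $A$. A minimizing sequence has a weak limit point $q(\mathbf x_A)$ in $L^2$. For this $q$, every coordinate of every vector in the maximum vanishes. Hence, for each $j\in S\setminus A$, the function $p-q$ is orthogonal to all trigonometric polynomials in $(\mathbf x_A,x_j)$. A finite signed measure on a torus is determined by its Fourier coefficients, so $\mathbb E[p\mid\mathbf x_A,x_j]=q(\mathbf x_A)$. Thus $y\perp x_j\mid\mathbf x_A$ for every such $j$, a contradiction. ∎

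**Proof of Theorem 3.1.** Let $\mathbf X$ be the design matrix. Suppose $\mathbf X\mathbf x=\mathbf X\mathbf x'$ and $\|\mathbf x\|=\|\mathbf x'\|$. The reflection along $\mathbf x-\mathbf x'$ fixes the training inputs and swaps $\mathbf x$ and $\mathbf x'$. So the law of the prediction depends on $\mathbf x$ only through $(\mathbf X\mathbf x,\|\mathbf x\|)$. Given $\mathbf X$, the training labels are independent of the test pair. Therefore

$$\mathbb E\mathcal L(\hat f)\ge H(y)-I(\mathbf x_S;\mathbf X\mathbf x\mid\mathbf X)-I(\mathbf x_S;\|\mathbf x\|\mid\mathbf X,\mathbf X\mathbf x).$$

The first information term is

$$\tfrac12\mathbb E\log\det\big(\mathbf I+(\mathbf X_{S^c}\mathbf X_{S^c}^\top)^{-1}\mathbf X_S\mathbf X_S^\top\big)\le\frac{sn}{2(d-s-n-1)}.$$

Here we bounded the log determinant by the trace and used the mean of an inverse Wishart matrix.

For the second term, the projection of $\mathbf x$ on $\ker\mathbf X$ is standard Gaussian in dimension $d-n$, and $\mathbf x_S$ reveals $s$ of its directions. The term is therefore the difference between the differential entropies of $\chi^2_{d-n}$ and $\chi^2_{d-n-s}$. The entropy of a Gamma law with shape $a\ge1$ has derivative $1-(a-1)(\log\Gamma)''(a)\le1/a$. So this term is at most $s/(d-n-s)$. ∎

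**Optimality in Theorem 5.3.** Take $\mathbf x_S$ uniform, and a logit that satisfies the norm and margin conditions strictly. There are $J\asymp N\log^{s-1}N$ real Fourier basis functions with $\langle l\rangle\le N$. Choose $N$ with $N^{2\beta}J\asymp n$, and perturb each of these coefficients by $\pm a/\sqrt n$.

For a small constant $a$, the norm condition still holds. The perturbation has supremum $O(J/\sqrt n)=o(1)$, so the other conditions hold for large $n$. Neighbouring sign patterns give samples at KL divergence $O(a^2)$. Assouad's lemma then gives squared $L^2$ error at least $cJ/n\asymp(\log^{s-1}n/n)^{2\beta/(2\beta+1)}$. The logits are uniformly bounded, so excess risk dominates a constant times the squared error of the clipped estimate. ∎

## B Proof of Theorem 4.1

**The limiting kernel.** Put $\kappa^{[0]}(t)=t$. Let $\kappa^{[i]}(t)=\mathbb E\phi(Z)\phi(Z')$, where $Z,Z'$ are centered Gaussians with variance $1+\kappa^{[i-1]}(R^2)$ and covariance $1+\kappa^{[i-1]}(t)$. Put $\kappa=\kappa^{[D]}$.

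By the Hermite expansion, $\kappa^{[i]}$ is a power series in $1+\kappa^{[i-1]}$ with nonnegative coefficients, and it converges at $t=R^2$. Infinitely many of these coefficients are positive, because $\phi$ is not a polynomial. By induction, every $\kappa_k$ is positive.

**Initialization.** The input dimension is $(2d+1)Q\le m^{1/4}$. Outside probability $e^{-cm}$, all $\|\mathbf W^i\|_{\rm op}$ and $\|\mathbf b^i\|$ are at most $3\sqrt m$. Then $\mathbf h^i$ and its Jacobian in $\mathbf z$ have norm at most $C$ on the ball of radius $R$.

Let $\mathbf g^i$ be the preactivation of layer $i$. Fix $\mathbf z,\mathbf z'$ on the sphere and a unit direction $\mathbf w$. Given the earlier layers, the triples formed by the coordinates of $\mathbf g^i(\mathbf z)$, $\mathbf g^i(\mathbf z')$ and $\partial_{\mathbf w}\mathbf g^i(\mathbf z)$ are i.i.d. Gaussian with bounded variances. Outside probability $Ce^{-c\sqrt m}$, two bounds hold:

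- By Bernstein's inequality, $\langle\mathbf h^i(\mathbf z),\mathbf h^i(\mathbf z')\rangle$ is within $m^{-1/4}$ of its conditional mean.
- By Gaussian concentration, $\|\partial_{\mathbf w}\mathbf g^i(\mathbf z)\|_4\le Cm^{1/4}$.

The conditional mean is Lipschitz in the covariance, by Gaussian interpolation. The first quantity is $C$-Lipschitz in $(\mathbf z,\mathbf z')$, and the second is $Cm$-Lipschitz in $(\mathbf z,\mathbf w)$. A $1/m$-net has $\exp(Cm^{1/4}\log m)$ points, so both bounds hold uniformly outside probability $e^{-n}$. Induction over the layers gives

$$\big|\langle\mathbf h^D(\mathbf z),\mathbf h^D(\mathbf z')\rangle-\kappa(\langle\mathbf z,\mathbf z'\rangle)\big|\le Cm^{-1/4},\tag{2}$$

$$\|\partial_{\mathbf w}^2\mathbf h^i\|\le Cm^{-1/2}\|\partial_{\mathbf w}\mathbf g^i\|_4^2+C\|\partial^2_{\mathbf w}\mathbf h^{i-1}\|\le C .$$

Now let $\mathbf z,\mathbf z'$ come from $(\mathbf v,\mathbf x,\iota)$ and $(\mathbf v',\mathbf x',\iota')$, with $\iota\ne\iota'$ and $\|\mathbf v\|^2,\|\mathbf v'\|^2\le s+1$. The difference in (2) has a bounded second derivative in $v_j$ near $\mathbf v$. A difference quotient with step $m^{-1/8}$ therefore bounds its first derivative by $Cm^{-1/8}\le C\alpha^3$. Replacing $e_Q$ by $e$ costs $CQ^{1-\beta}\le C\alpha^3$. We conclude:

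$$\langle\mathbf h^D(\mathbf z),\mathbf h^D(\mathbf z')\rangle\text{ and its }v_j\text{-derivative agree with those of (1) up to }C\alpha^3.\tag{3}$$

The case $\iota=\iota'$ has probability $1/Q\le\alpha^3$, and both sides are bounded there. So it changes averages by at most $C\alpha^3$.

**Training.** Before $\tau_0$ we have $\|\mathbf v\|^2\le s+1$. Suppose the hidden parameters have moved by at most $1$ in Euclidean norm. A displacement of size $\eta\le1$ changes each $\mathbf g^i$ by at most $C\eta$. It changes each $\mathbf h^i$ by at most $C\eta/\sqrt m$, and each Jacobian in $\mathbf z$ by at most $C\eta$.

Since $|r_t|\le1$, we have $\|\mathbf a_t\|\le Ct$. So the hidden parameters have speed at most $Ct/\sqrt m$, and total displacement at most $Cn/\sqrt m\le\alpha^3$. Hence the flow exists up to $\tau_0$, and (3) holds with its two factors taken at any two times.

**The four claims.** We have $\mathbf a_t=\int_0^t\widehat{\mathbb E}[r_{t'}\mathbf h^D]\,dt'$. By (3), $f_t$ and $\partial_{v_j}f_t$ are within $Ct\alpha^3$ of $\langle\theta_t,\Phi_{\mathbf v}\rangle$ and $\langle\theta_t,\partial_{v_j}\Phi_{\mathbf v}\rangle$. Dropping the terms $j\notin S$ from (1) changes the function by at most $Ctd\alpha^{3/2}\le C\alpha/\sqrt n$. This proves (i).

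Next, $\|\dot\theta\|^2\le\|\dot{\mathbf a}\|^2+C\alpha^3$ and $\int\|\dot{\mathbf a}\|^2\le\widehat{\mathcal L}(f_0)=\log2$. This proves (ii).

The chain rule gives $\dot v_j=-\Lambda^2(1-v_j^2)\partial_{v_j}\widehat{\mathcal L}$, which proves (iii).

Finally, $v_j\partial_{v_j}$ multiplies block $\mathbf k$ of $\Phi_{\mathbf v}$ by $k_j$. Therefore $\dot N_j=2v_j\widehat{\mathbb E}[r_t\langle\theta_t,\partial_{v_j}\Phi_{\mathbf v}\rangle]$. Integrating (iii) gives

$$-\log(1-v_j^2)=\Lambda^2N_j-\log(1-\alpha^2)+O(\Lambda^2n\alpha^3)\ge\Lambda^2N_j+\alpha^2/2 .$$

In particular $v_j$ never vanishes. The inequality $1-e^{-w}\ge\frac12\min(1,w)$ completes (iv). ∎

## C Consistency of the Spindly Network

Fix a radius $\rho\ge1$ and put $\omega=C_0\rho\zeta$, where $C_0$ is a large constant. Let $\Phi'$ be the feature map built from $\kappa'$ in place of $\kappa$.

**Lemma C.1.** *With probability at least $1-\delta/3$, for all $\|f\|_{\mathcal H}\le\rho$ and all $j\notin S$, each of the following is at most $\omega$:*

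$$|\widehat{\mathcal L}(f)-\mathcal L(f)|,\qquad\big\|(\widehat{\mathbb E}-\mathbb E)[r_f\Phi_S]\big\|,\qquad\big\|\widehat{\mathbb E}[r_f\,e(x_j)\otimes\Phi'_S]\big\| .$$

*Proof.* The population version of the third vector has norm at most $C\nu$. Write each norm as a supremum over unit vectors. Each centered quantity is then a supremum over a $C$-Lipschitz function of at most two Hilbert-ball function classes. These classes have Rademacher complexity at most $C\rho/\sqrt n$.

By vector contraction (Maurer, 2016), a $C$-Lipschitz function of finitely many classes has complexity at most a constant times the sum of theirs. Symmetrization thus bounds each expected supremum by $C\rho/\sqrt n$. The summands are bounded by $C\rho$. McDiarmid's inequality and a union bound over $j$ finish the proof. ∎

Work on this event and that of Theorem 4.1. Note that $e^{-n}\le\delta/3$ when $\zeta\le1$. Fix $T$ with $\omega T\le1/10$, so that $T<\sqrt n$. Let $\tau$ be the least of $T$, $\tau_0$, and the first time at which $\|\bar f_t\|_{\mathcal H}=\rho$. Taking $\omega$ small forces $n$ and $\Lambda$ to be large.

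**Lemma C.2.** *For $j\notin S$ and $t\le\tau$, we have $|v_j(t)|\le2\alpha^{4/5}$. Hence $\tau<\tau_0$.*

*Proof.* By (1), the main term in Theorem 4.1(iii) equals

$$\int_0^tv_j(t')\ \widehat{\mathbb E}\widehat{\mathbb E}'\Big[r_t\,r'_{t'}\,\gamma(x_j-x_j')\,\kappa'\Big(\sum_iv_i(t)v_i(t')\gamma(x_i-x_i')\Big)\Big]dt',$$

where $\widehat{\mathbb E}'$ and $r'$ refer to a second example $(\mathbf x',y')$. Replace the residuals by those of $\bar f$, and restrict the sum to $S$. This changes the double mean by at most $C\alpha$.

The double mean is now an inner product of two vectors $\widehat{\mathbb E}[r_{\bar f}\,e(x_j)\otimes\Phi'_{\mathbf v_S}]$. Multiplying blocks by $\mathbf v^{\mathbf k}$ is a contraction, so each has norm at most $\omega$. Since $\omega^2+C\alpha\le4\omega^2$,

$$|v_j(t)|\le2\alpha+4\Lambda^2\omega^2\int_0^t\!\!\int_0^{t'}|v_j| .$$

Thus $|v_j(t)|\le2\alpha\cosh(2\Lambda\omega t)\le2\alpha^{4/5}$. ∎

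**Lemma C.3.** *Let $\omega$ be small enough in terms of $\mu$. For all $t\le\tau$ outside a set of length $T_1=C\mu^{-4}$, there is a sufficient set $A$ with $v_j(t)\ge1-\alpha^2$ for all $j\in A$.*

*Proof.* Put $\eta=c_1\mu$ with $c_1$ small, and $J=C_1/\mu$ with $C_1$ large. Divide $[0,\tau]$ into windows of length $J$ and a remainder. Call a window *quiet* if $\theta$ travels a distance at most $\eta$ in it. Any other window has $\int\|\dot\theta\|^2\ge\eta^2/J$. So the other windows and the remainder have total length at most $J^2/\eta^2+J\le T_1$.

Consider a quiet window that starts at $t_0$. Let $P_j$ project onto the blocks with $k_j\ge1$, and put

$$A=\{j\in S:\|P_j\theta_{t_0}\|\ge2\eta\}.$$

For $j\in A$ we have $N_j\ge\eta^2$ throughout the window. Theorem 4.1(iv) gives $1-v_j\le e^{-\Lambda^2\eta^2}\le\alpha^2$. For $j\in S\setminus A$ we have $\|P_j\theta_t\|\le3\eta$. Hence, throughout the window, $\bar f_t$ is uniformly within $C\eta$ of the fixed function $g(\mathbf x_A)=\langle\theta_{t_0},\Phi_A\rangle$.

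Suppose that $A$ is insufficient, and apply the definition of $\mu$ with $q=\sigma(g)$. This gives $B$ with $|B\setminus A|\le1$ such that $\mathbf w=\mathbb E[r_gE_{\mathbf 1_B}]$ has norm at least $c\mu$. Let $\psi$ be the component of $\theta_{\mathbf 1_B}$ along $\mathbf w/\|\mathbf w\|$. By Lemma C.1,

$$\dot\psi\ \ge\ (c\mu-C\eta-C\omega)\prod_{j\in B}v_j\ \ge\ c'\mu\min\Big\{1,\sqrt{\alpha^2+\Lambda^2\psi^2}\Big\}.$$

The last step uses Theorem 4.1(iv) and $N_j\ge\psi^2$ for the index in $B\setminus A$, if there is one.

In a quiet window, $\psi$ ranges over an interval of length at most $\eta$. Separating variables gives

$$c'\mu J\le\eta+\int_{-1/\Lambda}^{1/\Lambda}\frac{d\psi}{\sqrt{\alpha^2+\Lambda^2\psi^2}}=\eta+\frac2\Lambda\operatorname{arsinh}\frac1\alpha\le4 .$$

This is false for large $C_1$, so $A$ is sufficient. ∎

Trigonometric polynomials are dense in $L^1$ of every probability measure on a torus, and the loss is 1-Lipschitz. So for each sufficient $A$ there is $g_A=\langle\vartheta_A,\Phi_A\rangle$ with $\mathcal L(g_A)\le\mathcal L^\star+\epsilon/4$. We take $\vartheta_A$ supported on the blocks that involve only $A$. Put $G=\max_A\|\vartheta_A\|$.

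**Lemma C.4.** *There is $T_0=T_0(\mu,\epsilon,G)$ with the following property. If $\rho\ge G$ and $\omega$ is small enough, then $\mathcal L(f_t)\le\mathcal L^\star+\epsilon$ for $T_0\le t\le\tau$.*

*Proof.* By Theorem 4.1(i) and convexity of the loss, every function $g$ satisfies

$$\tfrac12\tfrac d{dt}\|\theta_t\|^2\le\widehat{\mathbb E}[r_tf_t]+\alpha\le\widehat{\mathcal L}(g)-\widehat{\mathcal L}(f_t)+\widehat{\mathbb E}[r_tg]+\alpha .$$

At the exceptional times of Lemma C.3, take $g=0$. The right side is then at most $1$. At other times take $g=g_A$, for which $|\widehat{\mathbb E}[r_tg_A]|\le G\|\dot\theta_t\|+CG\alpha^2$.

Integrate over $[0,t]$ with $t>T_1$. Since $\widehat{\mathcal L}(f_t)$ is nonincreasing and $\int_0^t\|\dot\theta\|\le\sqrt t$, we get

$$\widehat{\mathcal L}(f_t)-\max_A\widehat{\mathcal L}(g_A)\le\frac{T_1+1+G\sqrt t}{t-T_1}.$$

This is at most $\epsilon/4$ for $t\ge T_0$. Lemma C.1 transfers the bound to the population risk. ∎

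**Proof of Theorem 5.1.** Take $T=\zeta^{-1/2}$ and $\rho=2\zeta^{-1/4}$. Then $\omega T=2C_0\zeta^{1/4}$ is small, and $\rho\ge G$. Since $\|\bar f_t\|_{\mathcal H}\le\sqrt T<\rho$, Lemma C.2 gives $\tau=T$. Lemma C.4 gives the upper bound. For the lower bound, $\mathcal L(f_t)\ge\mathcal L(\bar f_t)-\alpha\ge\mathcal L^\star-\alpha$. ∎

**Proof of Corollary 5.2.** For independent features and $j\notin A$, the relation $y\perp x_j\mid\mathbf x_A$ is equivalent to $x_j\perp(\mathbf x_A,y)$. So only relevant coordinates are added, and $\nu=0$ for the final set $S$.

If $A\not\supseteq S$, let $j$ be the first added coordinate outside $A$. It is dependent with $(\mathbf x_{A'},y)$ for some $A'\subseteq A$, and hence with $(\mathbf x_A,y)$. Thus $(\mathbf x_S,y)$ is a staircase. For every fixed $\epsilon$ and $\delta$, the stated time eventually lies in the window of Theorem 5.1. This proves the convergence.

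If $S$ is sufficient for the whole target, the same argument shows that the target is a staircase. Conversely, for a staircase the procedure cannot stop at an insufficient set. ∎

## D Proof of Theorem 5.3

Constants may now depend on $\mu$ and $M$. We write $\|\cdot\|_2$ for the $L^2$ norm under the law of $\mathbf x_S$. Let $\mathsf TV=\mathbb E[V(\mathbf x)K(\mathbf x,\cdot)]$, so that $\langle\mathsf TV,g\rangle_{\mathcal H}=\mathbb E[Vg]$. The assumption $C\le T\le c/\zeta$ makes $\zeta$ as small as we need.

**1) The spectrum.** The kernel $K$ is translation invariant. We claim that $\widehat K(l)\asymp\langle l\rangle^{-\beta}$. The lower bound comes from the block $\mathbf k=\mathbf 1_{\operatorname{supp}l}$.

For the upper bound, $\widehat\gamma$ is a probability distribution on $\mathbb Z$. If $k$ independent draws from it sum to $l$, one of them has modulus at least $|l|/k$. Conditioning on the others gives

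$$\widehat{\gamma^k}(l)\le C(1+k)^{1+\beta}\max(1,|l|)^{-\beta}.$$

Thus $\widehat K(l)\le C\langle l\rangle^{-\beta}\sum_k\kappa_ks^k(1+k)^{s(1+\beta)}$. The series converges because $s<R^2$.

The density is bounded above and below. It follows that

$$\sum_l|\widehat g(l)|^2/\widehat K(l)^2\le C\quad\Longrightarrow\quad g=\mathsf TV\text{ with }\|V\|_2\le C.\tag{4}$$

This applies to $f^\star$. Also, at most $CN\log^{s-1}(2N)$ frequencies have $\langle l\rangle\le N$. Hence

$$\mathcal N:=\operatorname{tr}\,\mathsf T(\mathsf T+1/T)^{-1}\le C\sum_l\min\{1,T\langle l\rangle^{-\beta}\}\le CT^{1/\beta}\log^{s-1}T.\tag{5}$$

**2) The gates freeze.** Use Appendix C with $g_S=f^\star$ and $\epsilon=\mu^2$. This determines $T_0$. Then fix the constant radius

$$\rho=2\|f^\star\|_{\mathcal H}+T_0\sqrt{\kappa(s)}+\sqrt{T_0}+3 .$$

For $4T_0\le T\le c/\zeta$ we have $\omega T\le1/10$ and $\tau>T_0$.

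By Pinsker's inequality and the definition of $\mu$, a function of $\mathbf x_{S\setminus\{j\}}$ has risk at least $\mathcal L^\star+2\mu^2$. The network is within $C\|P_j\theta_t\|+\alpha$ of such a function. Lemma C.4 therefore forces $N_j\ge c$ on $[T_0,\tau]$ for all $j\in S$. Hence $1-v_j\le\alpha^2$ there.

Put $\tilde f_t=\langle\theta_t,\Phi_S\rangle$. Since $(1-\mathbf v^{\mathbf k})^2\le\sum_jk_j(1-v_j)$, we have

$$\|\tilde f_t-\bar f_t\|_{\mathcal H}^2\le\sum_{j\in S}N_je^{-\Lambda^2N_j}\le\alpha^2 .$$

So on $[T_0,\tau]$, up to an error of $\mathcal H$-norm $C\alpha$,

$$\tfrac d{dt}\tilde f_t=\widehat{\mathbb E}\big[r_{\tilde f_t}K(\mathbf x,\cdot)\big].\tag{6}$$

**3) The starting point is nearly smooth.** Define

$$F_{T_0}=\Big\langle\int_0^{T_0}\mathbb E\big[r_{\bar f_t}\Phi_{\mathbf v_S(t)}\big]dt,\ \Phi_S\Big\rangle .$$

Lemma C.1 gives $\|F_{T_0}-\tilde f_{T_0}\|_{\mathcal H}\le C\zeta$. Also $\|F_{T_0}\|_{\mathcal H}\le T_0\sqrt{\kappa(s)}$.

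The kernel $\langle\Phi_{\mathbf v_S},\Phi_S\rangle$ has Fourier coefficients in $[0,\widehat K(l)]$, because $0\le v_j\le1$. In $F_{T_0}$ it is convolved with a function bounded by $M$. So (4) applies, and $F_{T_0}-f^\star=\mathsf TV_{T_0}$ with $\|V_{T_0}\|_2\le C$.

**4) The soft-label flow.** For $t\ge T_0$, let $\dot F=\mathsf T(p-\sigma(F))$ and put $h=F-f^\star$. Then

$$\tfrac12\tfrac d{dt}\|h\|_{\mathcal H}^2=-\mathbb E\big[h(\sigma(F)-p)\big]\le0 .$$

So $F$ is bounded, with $\|F_t\|_{\mathcal H}\le\rho-3$. The middle expression is therefore at most $-c\|h\|_2^2$, and $\int_{T_0}^\infty\|h\|_2^2\le C$.

Let $w=\sigma'(f^\star)\ge c$. We have $h=\mathsf TV$, where $\dot V=p-\sigma(F)=-wh+O(h^2)$. Since $\mathbb E[Vh]=\|h\|_{\mathcal H}^2$,

$$\tfrac12\tfrac d{dt}\mathbb E\frac{V^2}w\le-\|h\|_{\mathcal H}^2+C\|V\|_2\|h\|_2\|h\|_{\mathcal H}\le-\tfrac12\|h\|_{\mathcal H}^2+C\|h\|_2^2\,\mathbb E\frac{V^2}w .$$

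Grönwall's inequality gives $\int_{T_0}^\infty\|h\|_{\mathcal H}^2\le C$. Since $\|h\|_{\mathcal H}^2$ decreases at rate at least $c\|h\|_2^2$, it follows that

$$\sup_{t\ge T/2}\|h_t\|_{\mathcal H}^2+\int_{T/2}^T\|h_t\|_2^2\,dt\le C/T.\tag{7}$$

**5) Hard labels track soft labels.** Put $\xi^2=\mathcal N/n+T^{-2}$. With probability at least $1-\delta/3$, the following hold for all $g\in\mathcal H$ and all $\|h\|_{\mathcal H}\le2\rho$:

$$|(\widehat{\mathbb E}-\mathbb E)g^2|\le C\zeta\|g\|_{\mathcal H}^2,\qquad\big|(\widehat{\mathbb E}-\mathbb E)[(\sigma(f^\star+h)-p)g]\big|\le C\zeta\|h\|_{\mathcal H}\|g\|_{\mathcal H},\tag{8}$$

$$\big|\widehat{\mathbb E}[r_{f^\star}g]\big|\le C\xi\big(\|g\|_2^2+\|g\|_{\mathcal H}^2/T\big)^{1/2}.\tag{9}$$

For (8), write $\sigma(f^\star+h)-p=h\int_0^1\sigma'(f^\star+ah)\,da$. Then repeat the proof of Lemma C.1 with the three classes formed by $h$, $h/\|h\|_{\mathcal H}$ and $g/\|g\|_{\mathcal H}$.

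For (9), consider the unit ball of the norm on the right. The functions $r_{f^\star}g$ are centered, have variance at most $1$, and are bounded by $C\sqrt T$. The expected supremum of their empirical means is at most $\sqrt{\mathcal N/n}$. Talagrand's inequality (Bousquet, 2002) bounds the supremum by $C(\sqrt{\mathcal N/n}+\zeta+\zeta^2\sqrt T)$. This is at most $C\xi$, because $\zeta\le1/T$.

Let $\Delta=\tilde f-F$. On $[T_0,\tau]$, equation (6) gives

$$\tfrac12\tfrac d{dt}\|\Delta\|_{\mathcal H}^2\le-\widehat{\mathbb E}\big[(\sigma(\tilde f)-\sigma(F))\Delta\big]+\widehat{\mathbb E}[r_{f^\star}\Delta]-(\widehat{\mathbb E}-\mathbb E)\big[(\sigma(F)-p)\Delta\big]+C\alpha\|\Delta\|_{\mathcal H}.$$

Both functions are bounded before $\tau$, so the first term is at most $-c\,\widehat{\mathbb E}\Delta^2$. By (8), (9) and Young's inequality,

$$\tfrac d{dt}\|\Delta\|_{\mathcal H}^2\le-c\|\Delta\|_2^2+\frac CT\big(\|\Delta\|_{\mathcal H}^2+\|h\|_{\mathcal H}^2\big)+C\xi^2 .$$

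Using $\|\Delta_{T_0}\|_{\mathcal H}\le C\zeta$ and $\int\|h\|_{\mathcal H}^2\le C$, Grönwall's inequality yields

$$\sup_{[T_0,\tau]}\|\Delta\|_{\mathcal H}^2+\int_{T_0}^\tau\|\Delta\|_2^2\le CT\xi^2.\tag{10}$$

By (5), $\beta>1$ and $C\le T\le\sqrt n$, the right side is at most $1$. Hence $\|\bar f_t\|_{\mathcal H}\le\rho-1$ on $[T_0,\tau]$. Together with Lemma C.2, this shows that $\tau=T$.

**6) The last iterate.** Put $g_t=\tilde f_t-f^\star=h_t+\Delta_t$. By (7) and (10), $\|g_t\|_{\mathcal H}^2/T\le C\xi^2$ on $[T/2,T]$. Moreover, $\|g_{t'}\|_2^2\le C\xi^2$ at some $t'$ in this interval. Taylor's theorem gives

$$c\,\widehat{\mathbb E}g_t^2\le\widehat{\mathcal L}(\tilde f_t)-\widehat{\mathcal L}(f^\star)+\widehat{\mathbb E}[r_{f^\star}g_t]\le\tfrac18\widehat{\mathbb E}g_t^2 .$$

The upper inequality, with (8) and (9), shows that $\widehat{\mathcal L}(\tilde f_{t'})-\widehat{\mathcal L}(f^\star)\le C\xi^2$. The training loss is nonincreasing and $\|f_t-\tilde f_t\|_\infty\le C\alpha$, so the same bound holds at time $T$. The lower inequality then gives

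$$\|g_T\|_2^2\le C\xi^2+C\xi\|g_T\|_2 .$$

Therefore $\mathcal L(f_T)-\mathcal L^\star\le\frac18\|g_T\|_2^2+C\alpha\le C\xi^2$. Substituting (5) proves the theorem. ∎
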